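# The Wavefront Detection Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The wavefront detection problem asks for the waveform and the traveltime curve of a time-periodic wave of unit speed, given its record on a linear array. It is Symes's plane-wave detection problem with the constant slope replaced by an arbitrary function $s(x)$, $|s|\le 1$. We determine exactly which weights $\sigma$ keep his differential semblance objective free of spurious local minimizers for all noise-free data. Let $\Lambda=3.644\ldots$ solve $\Lambda\log\Lambda=3\pi/2$. If $\sigma\le\Lambda/2$, the true slope is the only local minimizer, whatever the wavefront, aperture and square-integrable waveform. It is also the only stationary point if the waveform has half a derivative. If $\sigma>\Lambda/2$, there are noise-free data whose number of local minimizers is at least exponential in the frequency. For $\sigma\le\Lambda/2$, $H^1$ waveforms and small noise, the traveltime error at every stationary point is bounded by a multiple of the noise. For noise-free plane waves, the search over curved wavefronts has no spurious local minimizer at any weight.

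## 0 Introduction

This paper concerns a wave of unit speed which crosses a line of receivers occupying $I=[-X,X]$. If the wave keeps its shape, the record is

$$z^*(x,t)=g(t+\tau^*(x)).$$

The *slope* $s^*=d\tau^*/dx$ is, up to sign, the sine of the local incidence angle, so $|s^*|\le1$. The *wavefront detection problem* is to estimate the waveform $g$ and the traveltime $\tau^*$ from data $z$ close to $z^*$. We call $z^*$ itself *consistent*.

Symes [1992] studied the case in which $s^*$ is known to be constant. He showed that least squares has many local minima, and proposed instead the *differential semblance* objective

$$J_\sigma[s;z]=\min_u\Big\{\|u_t(x,t+\tau(x))-z(x,t)\|^2+\sigma^2\|u_x\|^2\Big\},\qquad \tau'=s. \tag{0.1}$$

He required three things of an estimator:

- (i) exact recovery from consistent data;
- (ii) error proportional to the noise, when the noise is small;
- (iii) computability by local optimization, so that (i) and (ii) must hold at every local minimizer.

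For constant slopes he verified these when $\sigma$ is small enough and $g$ is oscillatory enough. The problem was meant as a model for others in which the slope is replaced by many parameters.

Formula (0.1) already makes sense for every bounded function $s(x)$. Do (i)–(iii) survive when the wavefront is free to bend, and for which $\sigma$? Constant slopes form a single line in the space of all slopes, so the plane-wave analysis does not decide this. The answer is governed by one number:

$$\sigma_c=\Lambda/2=1.822\ldots,\qquad\text{where}\quad \Lambda\log\Lambda=\frac{3\pi}{2}.$$

Our first main result (Section 1) is that the requirements fail for every $\sigma>\sigma_c$. At each sufficiently high frequency $\omega$ there are consistent data with at least $e^{c\omega X}$ local minimizers. Their traveltime errors and relative residuals stay bounded away from zero as $\omega\to\infty$. The true slope in these examples varies on the scale of a wavelength.

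Our second main result (Section 2) is that for $\sigma\le\sigma_c$ and consistent data, every slope is joined to $s^*$ by a path along which $J_\sigma$ strictly decreases. No condition on frequency content, aperture or smoothness of $s^*$ is needed. If $g\in H^{1/2}$, there is no other stationary point. If $g\in H^1$, the traveltime at every stationary point obeys (ii). Thus (i)–(iii) hold for all wavefronts and all $H^1$ waveforms exactly when $\sigma\le\sigma_c$.

Section 3 returns to consistent plane-wave data, still searching over all wavefronts. There are then no spurious local minimizers at any weight. Spurious stationary points do appear, for sinusoids of high frequency, exactly when $\sigma(1+|s^*|)>\Lambda$.

The earlier guarantees for such objectives that we know of are either asymptotic or concern few parameters. Symes [1999] allows a velocity function in a layered medium, and shows that stationary points are global minimizers in the high-frequency limit. Symes [2020], [2021] proves bounds at finite frequency for a related extended objective, with one trace and one unknown slowness. Stolk and Symes [2003] characterize the quadratic objectives which are smooth. The formal limit $\sigma\to0$ of $J_\sigma/\sigma^2$ is $\|z_x-sz_t\|^2$, the basis of plane-wave destruction (Fomel [2002]); it is convex, but requires differentiable data.

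Two ideas come from other subjects. For consistent data, $J_\sigma$ is a sum of Kuramoto energies. There it is standard to examine the oscillator of extreme phase when all phases lie in a half circle; see Dörfler and Bullo [2011], and Ling, Xu and Bandeira [2019] for the associated landscapes. Our phases may wind arbitrarily often, and Lemma 2.1 replaces the half-circle condition with a sharp bound on the slope. Theorem 3.1(a) is an analogue of the instability of nonconstant equilibria in autonomous Neumann problems (Casten and Holland [1978], Matano [1979]).

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the relevant domain, and $\operatorname{osc}$ means maximum minus minimum.

## 1 Detection with a Large Weight

We first state the problem precisely and reduce the objective to a form suited to calculation. We then show that a sufficiently steep error of three quarters of a cycle is self-sustaining, and build local minimizers from such errors.

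All functions of $t$ are $T$-periodic. Let $F$ consist of the real functions in $L^2(I\times[0,T])$ with zero time mean at almost every $x$, and let $H$ consist of the periodic $H^1$ functions in $F$. The minimum in (0.1) is over $u\in H$, with $z\in F$ and $\sigma>0$. The waveform $g$ is square-integrable, nonzero and of mean zero. The admissible slopes are

$$\mathcal S=\{s\in L^\infty(I): |s|\le1\},$$

and $s^*\in\mathcal S$. We normalize $\tau$ and $\tau^*$ to have mean zero, and write

$$\theta=\tau-\tau^*.$$

Adding a constant to $\tau$ does not change $J_\sigma$, so comparison functions need not be normalized.

A slope $s\in\mathcal S$ is *stationary* if $DJ_\sigma[s;z](\tilde s-s)\ge0$ for all $\tilde s\in\mathcal S$. *Local minimizers* in $\mathcal S$ are taken with respect to the $L^2$ distance between slopes. They are stationary.

The first proposition is proved by the change of variables used in Symes [1992], Theorem 2.3.

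**Proposition 1.1** *The function $J_\sigma[\,\cdot\,;z]$ is smooth on $L^\infty(I)$, and*

$$J_\sigma[s;z]=\min_{v\in H}\big\{\|v_t-z\|^2+\sigma^2\|v_x-sv_t\|^2\big\}.$$

*For the minimizer $v$, put $Az=v_t-z$ and $Bz=\sigma(v_x-sv_t)$. These maps are linear in $z$, the map $A$ is symmetric, $B$ and $1+A$ are contractions, and*

$$J_\sigma[s;z]=-\langle Az,z\rangle,\qquad DJ_\sigma[s;z]h=-2\sigma\langle Bz,h(z+Az)\rangle. \tag{1.1}$$

*Proof.* Set $v(x,t)=u(x,t+\tau(x))$. The resulting quadratic form is coercive on $H$ and polynomial in $s$. Its minimizer is therefore unique, linear in $z$ and smooth in $s$, and satisfies

$$\langle Az,\varphi_t\rangle+\sigma\langle Bz,\varphi_x-s\varphi_t\rangle=0,\qquad\varphi\in H. \tag{1.2}$$

By (1.2), the variation of $v$ does not contribute to $DJ_\sigma$. This gives the second formula in (1.1). Taking for $\varphi$ the minimizer belonging to a second datum $\tilde z$ gives

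$$-\langle Az,\tilde z\rangle=\langle Az,A\tilde z\rangle+\langle Bz,B\tilde z\rangle,$$

which proves symmetry and the first formula. Finally, $\|Bz\|^2\le J_\sigma\le\|z\|^2$, and $\|z+Az\|^2=\|z\|^2-2J_\sigma+\|Az\|^2\le\|z\|^2$. q.e.d.

Since $J_\sigma^{1/2}$ is the distance from $(z,0)$ to a subspace,

$$\big|J_\sigma[s;z]^{1/2}-J_\sigma[s;\tilde z]^{1/2}\big|\le\|z-\tilde z\|. \tag{1.3}$$

Also $J_\sigma[s;z]=J_\sigma[0;z(x,t-\tau(x))]$. Hence $J_\sigma$ is continuous under uniform convergence of traveltimes, and attains its minimum on $\mathcal S$.

Now expand $g=\sum\hat g_\omega e^{i\omega t}$ and put $c_\omega=2T|\hat g_\omega|^2$. From here on $\omega$ runs over the positive multiples of $2\pi/T$, so that $\sum c_\omega=\|g\|^2$. Let $G_\omega$ be the inverse of $1-(\sigma/\omega)^2d^2/dx^2$ on $I$ with Neumann conditions. Extend functions on $I$ to the line by repeated even reflection. Then

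$$\int_I G_\omega(x,y)f(y)\,dy=\frac12\int_{-\infty}^\infty e^{-|r|}f(x+\sigma r/\omega)\,dr. \tag{1.4}$$

The kernel is symmetric and positive, with integral one in each variable.

**Proposition 1.2** *For consistent data, $J_\sigma[s;z^*]=\sum c_\omega E_\omega[\theta]$, where*

$$
\begin{aligned}
E_\omega[\theta]&=\min_{w\in H^1(I;\mathbb C)}\big\{\|w-e^{i\omega\theta}\|^2+(\sigma/\omega)^2\|w'\|^2\big\}\\
&=\iint G_\omega(x,y)\big[1-\cos\omega(\theta(x)-\theta(y))\big]\,dx\,dy .
\end{aligned}\tag{1.5}
$$

*In particular, $J_\sigma[s;z^*]=0$ if and only if $s=s^*$. Moreover,*

$$DE_\omega[\theta]\eta=-\int_I\eta\,P_\omega[\theta],\qquad P_\omega[\theta](x)=2\omega\int_I G_\omega(x,y)\sin\omega(\theta(y)-\theta(x))\,dy. \tag{1.6}$$

*Proof.* The first term of (0.1) equals $\|u_t-g(t-\theta(x))\|^2$. Parseval's identity separates the frequencies, and conjugate frequencies contribute equally. This gives the first line of (1.5). With $f=e^{i\omega\theta}$, the minimizer is $w=G_\omega f$ and the minimum is $\|f\|^2-\langle f,G_\omega f\rangle$, which is the second line. It vanishes only if the continuous function $\theta$ is constant. Differentiation and symmetry of the kernel give (1.6). q.e.d.

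For the rest of this section $g=\cos\omega t$. Measure length from the left end of the array in units of $\sigma/\omega$, and call the new variable $x$ again. The array becomes $[0,L]$, with $L=2\omega X/\sigma$. The phase error $\psi=\omega\theta$ satisfies $\psi'=\sigma(s-s^*)$, and

$$\frac{J_\sigma[s;z^*]}{\|z^*\|^2}=\frac{E[\psi]}L,\qquad E[\psi]=\iint G(x,y)\big[1-\cos(\psi(x)-\psi(y))\big]\,dx\,dy.$$

Here $G$ is the Neumann kernel of $1-d^2/dx^2$. By (1.4),

$$G(x,y)\ge\tfrac12e^{-|x-y|},\qquad\int_{|y-x|\ge\rho}G(x,y)\,dy\le e^{-\rho}. \tag{1.7}$$

Define

$$a(x)=\int_0^\infty e^{-r}e^{i(\psi(x)-\psi(x-r))}dr,\qquad b(x)=\int_0^\infty e^{-r}e^{i(\psi(x+r)-\psi(x))}dr,\qquad m=\operatorname{Im}(ab).$$

Then $|a|,|b|\le1$ and

$$a'=1-a+i\psi'a,\qquad b'=b-1-i\psi'b. \tag{1.8}$$

Consequently $m'=\operatorname{Im}(b-a)=2\int G(x,y)\sin(\psi(y)-\psi(x))\,dy$. At both ends of the array $a=\bar b$, so $m=0$ there. Integration by parts shows that $m$ is the gradient with respect to the slope:

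$$DE[\psi]\eta=\int_0^L m\,\eta'\,dx. \tag{1.9}$$

Our building block is a *ramp*: an interval of length $\ell$ on which $\psi'=\lambda>0$, with $\psi$ constant on either side. Set

$$\beta(\rho)=\int_0^\infty e^{-r}e^{i\lambda\min(r,\rho)}dr=\frac{1-i\lambda e^{-(1-i\lambda)\rho}}{1-i\lambda}.$$

Its imaginary part is

$$\operatorname{Im}\beta(\rho)=\frac{\lambda}{1+\lambda^2}\big[1+e^{-\rho}(\lambda\sin\lambda\rho-\cos\lambda\rho)\big]. \tag{1.10}$$

For an isolated ramp on the whole line, the gradient at distance $\rho$ from its left end is

$$m_\ell(\rho)=\operatorname{Im}\big(\beta(\rho)\beta(\ell-\rho)\big).$$

**Lemma 1.3** *Suppose that $\pi\le\lambda\ell\le3\pi/2$ and $\operatorname{Im}\beta(\ell)\le0$. Then $m_\ell''(0)<0$, and*

$$m_\ell(\rho)<m_\ell(0)=m_\ell(\ell)=\operatorname{Im}\beta(\ell)\qquad\text{for }0<\rho<\ell .$$

*Proof.* By symmetry it suffices to consider $[0,\ell/2]$. From $\beta'=1-(1-i\lambda)\beta=i\lambda e^{-(1-i\lambda)\rho}$ we get

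$$m_\ell'=\operatorname{Im}\big(\beta(\ell-\rho)-\beta(\rho)\big),\qquad m_\ell''=-\lambda\big[e^{-\rho}\cos\lambda\rho+e^{\rho-\ell}\cos\lambda(\ell-\rho)\big].$$

If $\pi/2\le\lambda\rho<\lambda\ell/2$, the first cosine is nonpositive and the second is negative, so $m_\ell''>0$. If $\lambda\rho<\pi/2$, then

$$m_\ell''=-\lambda e^{-\rho}\cos\lambda\rho\,\Big[1-e^{2\rho-\ell}\big(|\cos\lambda\ell|+|\sin\lambda\ell|\tan\lambda\rho\big)\Big].$$

The bracket is positive at $0$ and strictly decreasing. Thus $m_\ell''$ starts negative and changes sign at most once. Since $m_\ell'(0)=\operatorname{Im}\beta(\ell)\le0$ and $m_\ell'(\ell/2)=0$, we have $m_\ell'<0$ on $(0,\ell/2)$. q.e.d.

When $\lambda\ell=3\pi/2$, the bracket in (1.10) at $\rho=\ell$ is $1-\lambda e^{-3\pi/(2\lambda)}$. This is negative exactly when $\lambda>\Lambda$. Descent then tries to make the whole ramp steeper, although the ramp is pure error.

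**Theorem 1.4** *Let $\sigma>\sigma_c$. There is $c>0$, depending only on $\sigma$, with the following property. If $g=\cos\omega t$ and $\omega X\ge1/c$, then for some $s^*\in\mathcal S$ the function $J_\sigma[\,\cdot\,;z^*]$ has at least $e^{c\omega X}$ local minimizers satisfying*

$$\theta(X)-\theta(-X)\ge cX,\qquad J_\sigma\ge c\|z^*\|^2.$$

*They are local minimizers even for the uniform distance between traveltimes. The same conclusions hold for $J_\sigma[\,\cdot\,;z]$, for all $z$ in a neighborhood of $z^*$ in $F$.*

*Proof.* Put

$$\lambda=2\sigma,\qquad \ell=\frac{3\pi}{2\lambda},\qquad\gamma=-\operatorname{Im}\beta(\ell)\in(0,1],\qquad\epsilon=\gamma/16.$$

Place $N$ intervals of length $\ell$, called *sites*, in $[0,L]$, separated from each other and from the ends by intervals of length $d$. We require $d\ge d_0$, where $d_0$ is large and depends only on $\sigma$; in particular $e^{-d_0}\le\epsilon$. For every large $L$ we can choose $N$ so that $d_0\le d\le2d_0$. Then $N$ is comparable to $L$. Constants below depend only on $\sigma$.

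Let $s^*=-1$ on the sites and $s^*=1$ elsewhere. Then $s\in\mathcal S$ means

$$0\le\psi'\le\lambda\ \text{ on the sites},\qquad-\lambda\le\psi'\le0\ \text{ elsewhere}.$$

Choose any set $R$ of sites containing all the odd-numbered ones, and call its members *active*. Call the intervals complementary to the active sites *gaps*. Each gap has length between $d$ and $2d+\ell$. On a gap, $\psi'\le0$ within distance $d$ of either end.

Let $\mathcal N_R$ be the set of admissible $\psi$, modulo constants, such that

$$\psi\text{ rises by at least }\tfrac{3\pi}2-\epsilon\text{ across each active site},\qquad\operatorname{osc}\psi\le\epsilon\text{ on each gap}. \tag{1.11}$$

This set is nonempty, convex and compact in the uniform metric. We show that any minimizer $\psi$ of $E$ on $\mathcal N_R$ satisfies all the inequalities (1.11) strictly.

*Step 1: active sites.* Take any element of $\mathcal N_R$, and a point $x$ of an active site at distance $\rho$ from its left end. For $0\le r\le d$, the phases in the integrals defining $a(x)$ and $b(x)$ differ by at most $2\epsilon$ from those of an isolated ramp. Therefore

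$$|a(x)-\beta(\rho)|,\ |b(x)-\beta(\ell-\rho)|\le2\epsilon+2e^{-d}\le\gamma/4. \tag{1.12}$$

By Lemma 1.3, $m\le-\gamma/2$ on the active sites. Raising $\psi'$ towards $\lambda$ there keeps $\psi$ in $\mathcal N_R$. By (1.9), the minimizer has $\psi'=\lambda$ on every active site.

*Step 2: gaps.* Suppose that the minimizer has oscillation exactly $\epsilon$ on a gap $K=[k_0,k_1]$. Define $\eta$ by $\eta'=\psi'\mathbf 1_K$, and put $\psi_0=\psi-\eta\in\mathcal N_R$. Let $a,b,m$ now refer to $\psi_0$. Since $\psi_0$ is constant on $K$, (1.8) gives there

$$a=1+e^{-(x-k_0)}(a(k_0)-1),\qquad b=1+e^{-(k_1-x)}(b(k_1)-1),$$

and hence

$$m(x)=e^{-(x-k_0)}\operatorname{Im}a(k_0)+e^{-(k_1-x)}\operatorname{Im}b(k_1)+O(e^{-d}).$$

If $k_0$ borders an active site, then $\operatorname{Im}a(k_0)\le-\gamma/2$ by (1.12). Otherwise $k_0=0$, and $\operatorname{Im}a(k_0)=O(e^{-d})$. The same alternatives hold for $b(k_1)$. Set

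$$Y=\sum_k\int_Ke^{-|x-k|}|\eta'(x)|\,dx,$$

where $k$ runs over the ends of $K$ which border active sites. Since $\eta'\le0$ within distance $d$ of these ends, and $|\eta'|\le\lambda$ everywhere,

$$\int m\eta'\ge\tfrac\gamma2Y-Cde^{-d}.$$

By Taylor's formula, for some $\tilde\psi$ on the segment from $\psi_0$ to $\psi$,

$$E[\psi]-E[\psi_0]=\int m\eta'+\frac12\iint G(x,y)\cos(\tilde\psi(x)-\tilde\psi(y))\,(\eta(x)-\eta(y))^2\,dx\,dy .$$

On $K\times K$ the cosine is at least $1/2$. Pairs outside $K$ and on the same side contribute nothing. By (1.7), pairs on opposite sides contribute at least $-e^{-d}$. By (1.7) and Fubini's theorem, pairs with exactly one point in $K$ contribute at least

$$-\sum_k\int_Ke^{-|x-k|}(\eta(x)-\eta(k))^2dx\ \ge\ -\epsilon\sum_k\int_Ke^{-|x-k|}|\eta(x)-\eta(k)|\,dx\ \ge\ -\epsilon Y .$$

As $\epsilon<\gamma/2$, we conclude that

$$E[\psi]-E[\psi_0]\ge\frac14\iint_{K\times K}G(x,y)(\eta(x)-\eta(y))^2\,dx\,dy-Cde^{-d}.$$

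There are two points of $K$, at distance at most $1$, at which the values of $\eta$ differ by at least $\delta=\epsilon/(2d+\ell+1)$. The difference remains at least $\delta/2$ when each point moves by $\delta/(4\lambda)$ or less. By (1.7), the last double integral is at least $c'd^{-4}$ with $c'>0$. For $d_0$ large this gives $E[\psi]>E[\psi_0]$, a contradiction.

*Step 3: conclusion.* Each $\mathcal N_R$ thus contains a local minimizer for the uniform distance. There are $2^{\lfloor N/2\rfloor}$ choices of $R$, and the sets $\mathcal N_R$ are disjoint. Every $\psi\in\mathcal N_R$ satisfies

$$\psi(L)-\psi(0)\ge|R|\big(\tfrac{3\pi}2-\epsilon\big)-(|R|+1)\epsilon\ge4|R|\ge2N.$$

On an active site $\psi$ is within $\epsilon$ of a linear function of slope $\lambda$. By (1.7), each such site contributes at least a fixed positive amount to $E$. Returning to the original units gives the stated bounds.

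Finally, the subset of $\mathcal N_R$ on which some inequality in (1.11) is an equality is compact. The minimum of $E$ there therefore exceeds its minimum on $\mathcal N_R$. By (1.3), this strict inequality persists for $J_\sigma[\,\cdot\,;z]$ when $z$ is close to $z^*$. So does the lower bound on the residual, after reducing $c$. q.e.d.

*Remark.* The neighborhood in the theorem contains consistent data generated by smooth slopes with $\max|s^*|<1$, and by every waveform close enough to the sinusoid. Jumps, grazing incidence and exact monochromaticity are conveniences of the construction.

## 2 Detection with a Small Weight

We now show that at and below the critical weight the objective always pulls the lowest part of the error $\theta$ upwards. The reason is the following inequality, which applies to all frequencies at once.

**Lemma 2.1** *Let $W>0$ on $[0,\infty)$, with $e^rW(r)$ nonincreasing. Let $\phi\ge0$ be periodic, not identically zero, and Lipschitz with constant at most $\Lambda$, and suppose $\phi(0)=0$. Then*

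$$\int_0^\infty W(r)\sin\phi(r)\,dr>0 .$$

*Proof.* If $\phi<\pi$ everywhere, this is clear. Otherwise let $r_1$ be the first point at which $\phi=\pi$, and normalize $W(r_1)=1$.

On $[0,r_1]$ we have $\sin\phi\ge0$, $\phi'/\Lambda\le1$ and $W(r)\ge e^{r_1-r}\ge e^{(\pi-\phi(r))/\Lambda}$. Hence

$$\int_0^{r_1}W\sin\phi\,dr\ge\frac1\Lambda\int_0^{r_1}e^{(\pi-\phi)/\Lambda}\sin\phi\;\phi'\,dr=\frac{\Lambda}{1+\Lambda^2}\big(1+e^{\pi/\Lambda}\big).$$

For $r=r_1+\rho$ with $\rho>0$, we have $W(r)\le e^{-\rho}$ and $|\phi(r)-\pi|\le\Lambda\rho$. Thus $\sin\phi(r)\ge-\sin\min(\Lambda\rho,\pi/2)$. This inequality is strict near each later zero of $\phi$, and such zeros exist by periodicity. Using (1.10),

$$\int_{r_1}^\infty W\sin\phi\,dr>-\int_0^\infty e^{-\rho}\sin\min(\Lambda\rho,\pi/2)\,d\rho=-\frac{\Lambda}{1+\Lambda^2}\big(1+\Lambda e^{-\pi/(2\Lambda)}\big).$$

The two bounds add to zero, because $\Lambda=e^{3\pi/(2\Lambda)}$. q.e.d.

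**Theorem 2.2** *Suppose that the data are consistent, and that $s\in\mathcal S$ satisfies $0<\sigma\|s-s^*\|_\infty\le\Lambda$.*

*(a) The slopes of the traveltimes*

$$\tau_p=\max(\tau,\tau^*+p),\qquad\min\theta\le p\le\max\theta,$$

*form an $L^2$-continuous path in $\mathcal S$ from $s$ to $s^*$, along which $J_\sigma$ strictly decreases.*

*(b) If $g\in H^{1/2}$, then $s$ is not stationary.*

*Proof.* Let $x$ be a point at which $\theta$ attains its minimum. With $\theta$ extended by reflection, the two functions

$$\phi_\pm(r)=\omega\big(\theta(x\pm\sigma r/\omega)-\theta(x)\big)$$

satisfy the hypotheses of Lemma 2.1. Their Lipschitz constant is $\sigma\|s-s^*\|_\infty$, independently of $\omega$. Taking $W=e^{-r}$ and using (1.4), we obtain

$$P_\omega[\theta](x)>0\quad\text{for every }\omega\text{ and every global minimum point }x\text{ of }\theta. \tag{2.1}$$

The slope of $\tau_p$ is $s$ on $\{\theta>p\}$ and $s^*$ almost everywhere else. Since $s=s^*$ almost everywhere on each level set of $\theta$, the path is admissible and $L^2$-continuous, with the stated endpoints.

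The error along the path is $\theta_p=\max(\theta,p)$. The function $p\mapsto E_\omega[\theta_p]$ is Lipschitz, and by dominated convergence its right derivative is

$$-\int_{\{\theta\le p\}}P_\omega[\theta_p]\,dx .$$

For $\min\theta<p<\max\theta$, the set $\{\theta\le p\}$ has positive measure and is the set of minimum points of the nonconstant function $\theta_p$. The derivative is therefore negative, by (2.1) applied to $\theta_p$. Every $E_\omega$ strictly decreases along the path, which proves (a).

If $g\in H^{1/2}$, then $\sum\omega c_\omega<\infty$. Since $|P_\omega|\le2\omega$, the series $P[\theta]=\sum c_\omega P_\omega[\theta]$ converges uniformly, and

$$DJ_\sigma[s;z^*](\tilde s-s)=-\int_I(\tilde\tau-\tau)P[\theta]\,dx. \tag{2.2}$$

By (2.1), continuity and compactness, $P[\theta]>0$ on $\{\theta\le p\}$ for some $p>\min\theta$. The choice $\tilde\tau=\tau_p$ gives $\tilde\tau-\tau=(p-\theta)_+$ and makes (2.2) negative. q.e.d.

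Since $\|s-s^*\|_\infty\le2$ on $\mathcal S$, we obtain the complement of Theorem 1.4.

**Corollary 2.3** *If $\sigma\le\sigma_c$ and the data are consistent, then $s^*$ is the only local minimizer of $J_\sigma$ in $\mathcal S$. If also $g\in H^{1/2}$, it is the only stationary point.*

*Remark.* Curved wavefronts usually carry varying amplitudes. Suppose that $z=\alpha(x)g(t+\tau^*(x))$, where $\alpha>0$ is Lipschitz, $|\alpha'|\le\mu\alpha$, and $g$ has no frequency below $\omega_0$. Up to an additive constant, the second line of (1.5) then holds with kernel $\alpha(x)G_\omega(x,y)\alpha(y)$. The weights $W(r)=e^{-r}\alpha(x\pm\sigma r/\omega)$ decay at rate at least $1-\sigma\mu/\omega_0$. Rescaling $r$ in Lemma 2.1 shows that the conclusions of Corollary 2.3 still hold when $\sigma\le\sigma_c(1-\sigma\mu/\omega_0)$.

We turn to noisy data $z=z^*+n$. The next lemma controls the derivative in the direction of the error.

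**Lemma 2.4** *Put $q=s-s^*$, $\lambda=\sigma\|q\|_\infty$ and $J^*=J_\sigma[s;z^*]$. Then*

$$DJ_\sigma[s;z^*]q\ge(2-\lambda)J^*, \tag{2.3}$$

$$\big|DJ_\sigma[s;z]q-DJ_\sigma[s;z^*]q\big|\le(2+4\lambda)\sqrt{J^*}\,\|n\|+2\lambda\|n\|^2. \tag{2.4}$$

*Proof.* In (1.2), take for $\varphi$ the time primitive of $z^*$ lying in $H$. Then $\varphi_x-s\varphi_t=-qz^*$, so $\sigma\langle Bz,qz^*\rangle=\langle Az,z^*\rangle$. Insert this in (1.1) and use the symmetry of $A$:

$$DJ_\sigma[s;z]q=2J^*-2\langle n,Az^*\rangle-2\sigma\big\langle Bz^*+Bn,\ q\,(Az^*+n+An)\big\rangle.$$

For $n=0$ this gives (2.3), since $2\|Az^*\|\|Bz^*\|\le J^*$. The terms containing $n$ give (2.4), since $\|Az^*\|,\|Bz^*\|\le\sqrt{J^*}$ and $\|Bn\|,\|n+An\|\le\|n\|$. q.e.d.

The sensitivity of the objective to traveltime is measured by the positive number $\kappa$ defined by

$$\kappa^2=\sum_\omega c_\omega\Big(\frac1{\omega^2}+\frac{4X^2}{\pi^2\sigma^2}\Big)^{-1}.$$

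**Theorem 2.5** *Let $z=z^*+n\in F$.*

*(a) Suppose that $\sigma\le\sigma_c$ and $g\in H^1$. There is $\nu>0$, depending on $\sigma$ and $z^*$, such that if $\|n\|\le\nu$, every stationary point of $J_\sigma[\,\cdot\,;z]$ satisfies*

$$\|\tau-\tau^*\|\le\frac{18}\kappa\|n\|.$$

*(b) Suppose that $\sigma<1$. Then, for $g$ merely square-integrable and $n$ of any size, every stationary point satisfies*

$$\|\tau-\tau^*\|\le\frac{17}{(1-\sigma)\kappa}\|n\|.$$

*Proof.* Write $\Delta=\omega(\theta(x)-\theta(y))$ and introduce

$$Q=\frac12\sum c_\omega\iint G_\omega\Delta^2=\sum c_\omega\omega^2\langle\theta,(1-G_\omega)\theta\rangle.$$

On functions of mean zero, the eigenvalues of $1-G_\omega$ are $\big(1+(2X\omega/\pi\sigma j)^2\big)^{-1}$, $j\ge1$. Hence

$$\kappa^2\|\theta\|^2\le Q,\qquad\iint G_\omega\Delta^2\le2\omega^2\|\theta\|^2,\qquad J^*\le Q. \tag{2.5}$$

At a stationary point, $DJ_\sigma[s;z]q\le0$. Since $\lambda\le2\sigma$, (2.4) then gives

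$$DJ_\sigma[s;z^*]q\le(2+8\sigma)\sqrt{J^*}\,\|n\|+4\sigma\|n\|^2. \tag{2.6}$$

(a) From (1.5), $DJ_\sigma[s;z^*]q=\sum c_\omega\iint G_\omega\Delta\sin\Delta$. Also $|\Delta\sin\Delta-\Delta^2|\le\Delta^2\min(2,\Delta^2)$. If $\operatorname{osc}\theta\le\delta$, it follows that

$$\big|DJ_\sigma[s;z^*]q-2Q\big|\le2\|\theta\|^2\sum c_\omega\omega^2\min(2,\omega^2\delta^2).$$

As $g\in H^1$, we can fix $\delta>0$ so that the last sum is at most $\kappa^2/2$. Then $DJ_\sigma[s;z^*]q\ge Q$ whenever $\operatorname{osc}\theta\le\delta$. At a stationary point with this property, (2.5) and (2.6) give

$$\kappa\|\theta\|\le\sqrt Q\le(3+8\sigma)\|n\|\le18\|n\|.$$

It remains to show that all stationary points have $\operatorname{osc}\theta\le\delta$ when $\|n\|$ is small. Otherwise there are $z_j\to z^*$ and corresponding stationary points $s_j$ with $\operatorname{osc}\theta_j>\delta$. After passing to a subsequence, $\tau_j$ converges uniformly to an admissible $\tau$ with $\operatorname{osc}\theta\ge\delta$. By dominated convergence, $P[\theta_j]\to P[\theta]$ uniformly. For any $\tilde s\in\mathcal S$, Proposition 1.1 and (2.2) give

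$$0\le DJ_\sigma[s_j;z_j](\tilde s-s_j)=DJ_\sigma[s_j;z^*](\tilde s-s_j)+o(1)\longrightarrow DJ_\sigma[s;z^*](\tilde s-s).$$

So $s\ne s^*$ is stationary for consistent data, contrary to Corollary 2.3.

(b) Combining (2.3) and (2.6) gives $(1-\sigma)J^*\le5\sqrt{J^*}\|n\|+2\|n\|^2$. Therefore $\sqrt{J^*}\le6\|n\|/(1-\sigma)$.

Put $f(p)=J_\sigma[s^*+pq;z^*]$ for $0<p\le1$. By (2.3), $pf'(p)\ge(2-\lambda p)f(p)$, so $e^{\lambda p}f(p)/p^2$ is nondecreasing. By (1.5) and Fatou's lemma, its limit as $p\to0$ is at least $Q$. Thus

$$\kappa^2\|\theta\|^2\le Q\le e^\lambda J^*\le e^2J^*.$$

Since $6e<17$, the estimate follows. q.e.d.

**Corollary 2.6** *Under the hypotheses of Theorem 2.5(a), let $u$ be the minimizer in (0.1) at a stationary point, and put $U(t)=\frac1{2X}\int_Iu_t(x,t)\,dx$. Then*

$$\|U-g\|\le(2X)^{-1/2}\big(1+18\|g'\|/\kappa\big)\|n\|.$$

*Proof.* The operators $G_\omega$ preserve means, so $U(t)=\frac1{2X}\int_Iz(x,t-\tau(x))\,dx$. Now use $\|z(x,t-\tau(x))-g(t)\|\le\|n\|+\|g'\|\|\theta\|$ and the Cauchy–Schwarz inequality. q.e.d.

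*Remark.* For high-frequency waveforms, $\kappa$ is close to $\pi\sigma\|g\|/(2X)$. The bounds then have the same form, relative noise divided by $\sigma$, as Theorem 2.10 of Symes [1992]. Part (b) also excludes spurious stationary points for all square-integrable waveforms when $\sigma<1$. For $1\le\sigma\le\sigma_c$ and $g\notin H^{1/2}$ we have excluded spurious local minimizers, but we do not know whether other stationary points can occur.

## 3 Plane Waves

In Theorem 1.4, variations in $s^*$ hold the ramps in place. When $s^*$ is constant, ramps can still be stationary, but any error can be pushed off the end of the array.

**Theorem 3.1** *Suppose that the data are consistent and $s^*$ is constant.*

*(a) For every $\sigma>0$ and every square-integrable waveform, $s^*$ is the only local minimizer of $J_\sigma$ in $\mathcal S$.*

*(b) If $\sigma(1+|s^*|)\le\Lambda$ and $g\in H^{1/2}$, then $s^*$ is the only stationary point.*

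*(c) If $\sigma(1+|s^*|)>\Lambda$ and $g=\cos\omega t$ with $\omega X$ sufficiently large, then there is another stationary point.*

*Proof.* (a) Let $s\ne s^*$, and let $w_\omega=G_\omega e^{i\omega\theta}$. By (1.5), $J_\sigma[s;z^*]=\int_I(V_0+V_1)\,dx$, where

$$V_0=\sum c_\omega|w_\omega-e^{i\omega\theta}|^2,\qquad V_1=\sum c_\omega(\sigma/\omega)^2|w_\omega'|^2.$$

Since $|w_\omega|\le1$, the function $V_0$ is continuous. Let $x_0$ be a point at which it attains its minimum. Reversing the array if necessary, assume $x_0<X$. For $0<\epsilon<X-x_0$, define

$$\chi_\epsilon(x)=\begin{cases}x,&x\le x_0,\\ x_0,&x_0\le x\le x_0+\epsilon,\\ x-\epsilon,&x\ge x_0+\epsilon.\end{cases}$$

The slope $s_\epsilon=s^*+(\theta\circ\chi_\epsilon)'$ belongs to $\mathcal S$, because $s^*$ is constant. It tends to $s$ in $L^2$ as $\epsilon\to0$. Using $w_\omega\circ\chi_\epsilon$ as trial functions in (1.5) gives

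$$J_\sigma[s_\epsilon;z^*]-J_\sigma[s;z^*]\le\epsilon V_0(x_0)-\int_{X-\epsilon}^X(V_0+V_1)\,dx\le-\int_{X-\epsilon}^XV_1\,dx.$$

Suppose that the last integral vanishes, and choose $\omega$ with $c_\omega>0$. Then $w_\omega$ is constant near $X$, and the equation $w_\omega-(\sigma/\omega)^2w_\omega''=e^{i\omega\theta}$ gives $|w_\omega(X)|=1$. But $w_\omega(X)$ is an average of $e^{i\omega\theta}$ with a positive weight. This forces $\theta$ to be constant, contrary to $s\ne s^*$. Hence the integral is positive, and $s$ is not a local minimizer.

(b) This follows from Theorem 2.2(b), since $\|s-s^*\|_\infty\le1+|s^*|$.

(c) Reversing the array if necessary, assume $s^*\le0$. Use the scaled variables of Section 1. The largest admissible value of $\psi'$ is $\lambda=\sigma(1+|s^*|)>\Lambda$. For $\pi\le\lambda\ell\le3\pi/2$, put $d=(L-\ell)/2$, and let $\psi'$ equal $\lambda$ on $[d,d+\ell]$ and zero elsewhere. The gradient $m$ is even about $L/2$. By (1.9), it suffices to choose $\ell$ so that $m=0$ on $[0,d]$ and $m\le0$ on $[d,L/2]$.

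On $[0,d]$, (1.8) and $a(0)=\overline{b(0)}$ give $m(x)=2\operatorname{Im}b(0)\sinh x$. So $m(d)=0$ implies that $m$ vanishes on $[0,d]$. It also implies $m'(d)=0$, since $m'=\operatorname{Im}(b-a)$ is continuous.

On the ramp, $a(d+\rho)$ and $b(d+\rho)$ differ from $\beta(\rho)$ and $\beta(\ell-\rho)$ by at most $2e^{-d}$, and satisfy the same differential equations. Therefore

$$m(d+\cdot)-m_\ell=O(e^{-d})\quad\text{in }C^2[0,\ell],$$

uniformly in $\ell$.

The function $m_\ell(0)=\operatorname{Im}\beta(\ell)$ has derivative $\lambda e^{-\ell}\cos\lambda\ell$ with respect to $\ell$. By (1.10), it decreases strictly from a positive value at $\pi/\lambda$ to a negative value at $3\pi/(2\lambda)$. Let $\ell_1$ be its zero. For large $L$, the intermediate value theorem provides $\ell=\ell(L)$ with $m(d)=0$, and $\ell(L)\to\ell_1$.

By Lemma 1.3, $m_{\ell_1}''(0)<0$ and $m_{\ell_1}<0$ on $(0,\ell_1)$. Thus there is $\rho_0>0$ such that, for large $L$, we have $m''<0$ on $(d,d+\rho_0]$ and $m<0$ on $[d+\rho_0,L/2]$. Together with $m(d)=m'(d)=0$, this gives $m\le0$ on the ramp. q.e.d.

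*Remark.* As $\sigma\to\infty$, each $G_\omega$ tends in norm to the projection onto constants. For a sinusoidal plane wave, the restriction of $J_\sigma$ to constant slopes therefore tends uniformly to the least-squares objective of Symes [1992], Section 1. At high frequency and large $\sigma$ it inherits spurious local minima from that objective. Theorem 3.1(a) shows that each of them can be improved by an arbitrarily small bending of the wavefront.
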